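\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PTAi}{PTA$_I$}
\newcommand{\PTAis}{PTAs$_I$}
\newcommand{\PTAiu}{PTA$_I^U$}
\newcommand{\PTAius}{PTAs$_I^U$}
\newcommand{\EF}{\ensuremath{\mathsf{EF}}}
\newcommand{\EG}{\ensuremath{\mathsf{EG}}}
\newcommand{\AFz}{\ensuremath{\mathsf{AF}_{=0}}}
\newcommand{\ok}{\ensuremath{\mathit{ok}}}
\newcommand{\err}{\ensuremath{\mathit{err}}}
\newcommand{\op}[1]{\mathtt{#1}}

\begin{document}

\title{A short proof that TCTL-emptiness is undecidable for parametric timed automata with only upper-bound invariants}
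\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric timed automata describe real-time systems in which some durations are unknown.
Most questions about them are undecidable, which motivates the study of subclasses.
Andr\'e, Lime and Ramparison considered automata with no guards and with only upper bounds in their invariants.
They showed that reachability is easy for this class, and yet one cannot decide whether some rational parameter valuation satisfies the TCTL formula $\EG\AFz$, even with three clocks and one parameter in $[0,1]$.
We give a simpler proof of this theorem, with the same formula and the same resources.
Each transition of a two-counter machine becomes three consecutive clock resets, and a zero test swaps two of them.
The simulation is correct because the dates along a run cannot decrease.
The proof relies only on the undecidability of halting for two-counter machines.
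We also give brief proofs of the reachability theorems of the same work.
\end{abstract}

\section{Introduction}\label{sec:intro}

A real-time system often has to be analyzed before its deadlines and periods have been chosen.
Parametric timed automata (PTAs)~\cite{AHV93} support this by letting unknown constants, called parameters, appear in the guards and invariants of a timed automaton~\cite{AD94}.
The basic question is then whether the set of parameter valuations satisfying a property is empty.
It is undecidable already for reachability~\cite{AHV93}, and remains so with three clocks and one parameter~\cite{Miller00,BBLS15}, or with two clocks and two integer parameters~\cite{TW26}.

Restricting the syntax can restore the decidability of reachability, as for the L/U-PTAs of~\cite{HRSV02}.
Nested properties are more resistant.
Andr\'e, Lime and Ramparison proved that emptiness for the formula $\EG\AFz$ is undecidable when parameters occur only as upper bounds~\cite{ALR18}.
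They then introduced \PTAius{}, which have no guards and whose invariants are all upper bounds~\cite{ALR19}.
Nothing in such an automaton can force time to pass, and reachability becomes a graph problem.
Nevertheless, $\EG\AFz$-emptiness is undecidable for bounded \PTAius{}~\cite[Theorem~4]{ALR19}.
This theorem, the technical core of that paper, is our subject.

Its proof adapts the two-counter machine encoding of Andr\'e, Lime and Roux~\cite{ALRoux16}, which stores a counter~$c_i$ as a clock value $1-ac_i$, where $a$ is the parameter.
Either clock may be the larger, so each gadget has two branches, as in~\cite{BBLS15}.
(The encoding in~\cite[Theorem~3.1]{ALM20} has resetting self-loops instead, with four clocks, an unbounded parameter and an analysis modulo that parameter.)
Each equality guard is then imitated by two locations, one with a weak bound and one with a strict bound, and clock valuations are followed through the resulting gadgets.

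\paragraph{Contribution}
We reprove the theorem with the same formula, three clocks and one parameter in $[0,1]$.
There are two simplifications.

First, we store the counters as the two consecutive gaps between the reset dates of the three clocks.
The order of the resets is then known in advance, and the branches disappear.
The counters need no tests of their own either.
Decrementing an empty counter would make time run backwards, and two resets can be swapped exactly when the gap between them is zero.
The whole encoding is the list of three-letter words in Table~\ref{tab:words}, and one argument verifies all of them.

Second, a single location with invariant $u\leq\theta$ suffices to imitate the guard $u=\theta$.
The operator $\AFz$ detects by itself that time can still pass there, so no strict copy is needed.

An increment thus takes 5 auxiliary locations instead of~16, and a test-and-decrement takes 10 instead of~17.
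More importantly, no clock valuations have to be traced through them.

Several ingredients are borrowed.
The use of $\AFz$ to enforce punctuality, the error location and the reduction from boundedness come from~\cite{ALR18,ALR19}.
Abdulla, Atig and Krishna~\cite[Section~4.2]{AAK17} store two counters as the consecutive lags between three communicating timed automata, and update them by varying the speeds of the automata; their zero tests use the ages of messages.
We transfer this representation to the three clocks of one PTA.
Tan and Wang~\cite{TW26} also write paths as words of edges that test and reset one clock, and observe that reversing two such edges reverses the comparison they perform.
Their reduction starts from Diophantine equations and uses unbounded integer parameters.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:main} contains the complete proof.
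Section~\ref{sec:reach}, on which that proof does not depend, recovers the other three theorems of~\cite{ALR19}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Parametric timed automata}

Clocks take values in $\mathbb{R}_{\geq0}$ and grow at rate~1.
A \emph{parameter valuation}~$v$ gives each parameter a value in $\mathbb{Q}_{\geq0}$.
A \emph{constraint} is a conjunction of comparisons $u\bowtie\theta$.
Here $u$ is a clock, ${\bowtie}\in\{<,\leq,=,\geq,>\}$, and $\theta$ is an integer plus a possibly empty sum of distinct parameters.

\begin{definition}
A \emph{PTA} is a finite directed graph of locations and edges, with an initial location~$\ell_0$.
Each location carries a set of atomic propositions and a constraint, its \emph{invariant}.
Each edge carries a constraint, its \emph{guard}, and a set of clocks to reset.
A \emph{\PTAi{}} is a PTA whose guards are all true.
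A \emph{\PTAiu{}} is a \PTAi{} whose invariants use only $<$ and~$\leq$.
A PTA is \emph{bounded} if each parameter is confined to a closed interval with endpoints in~$\mathbb{N}$.
\end{definition}

Actions play no role and are omitted.
Guards and invariants that we do not mention are true.

Substituting $v$ in a PTA~$\A$ gives a timed automaton $v(\A)$.
Its \emph{states} are the pairs $(\ell,w)$ of a location and a clock valuation satisfying the invariant of that location.
A \emph{step} consists of a nonnegative delay, during which the invariant holds, followed by an edge whose guard holds.
The edge resets its clocks to~0, after which the invariant of its target must hold.
A \emph{run} is a sequence of states linked by steps; unless we say otherwise, it starts in $(\ell_0,\vec0)$.
It is \emph{maximal} if it is infinite or no step extends it.
The \emph{date} of an edge in a run is the sum of the delays that precede it.

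\subsection{Timed CTL and problems}

We need two operators of TCTL~\cite{ACD93}.
Let $\ok$ be an atomic proposition.
\begin{itemize}
\item A state $s$ satisfies $\AFz\,\ok$ if every maximal run from~$s$ visits a state labeled $\ok$, possibly $s$ itself, after total delay~0.\footnote{The printed definition of ``until'' in~\cite{ALR19} asks for a strictly later state. The proof of Theorem~4 there counts the current state, since it uses that $\AFz$ holds in every labeled location. We follow that proof; see Remark~\ref{rem:semantics} for the strict reading.}
\item A state $s$ satisfies $\EG\,\varphi$ if there is a maximal run from~$s$, called a \emph{witness}, all of whose states satisfy~$\varphi$.
\end{itemize}
We write $v(\A)\models\varphi$ if $(\ell_0,\vec0)$ satisfies~$\varphi$.
Given~$\A$, the \emph{$\varphi$-emptiness} problem asks whether $\{v\mid v(\A)\models\varphi\}$ is empty, and \emph{$\varphi$-synthesis} asks for a description of this set.
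We write $\EG\AFz$ for $\EG\,\AFz\,\ok$, and $\EF$ for the property that some run reaches a given location.

\subsection{Two-counter machines}\label{sec:machines}

A \emph{two-counter machine}~$\M$ is a finite graph with an initial state~$q_0$, whose transitions are labeled by operations.
The halting state~$q_h$ has a single outgoing transition, a loop labeled $\op{skip}$.
Every other state has, for some $i\in\{1,2\}$, either one outgoing transition labeled $\op{inc}_i$, or two labeled $\op{dec}_i$ and $\op{zero}_i$.

Let $\pi=t_1t_2\cdots$ be a path from~$q_0$, of length $|\pi|\leq\infty$.
Let $c_i(n)\in\mathbb{Z}$ be the number of $\op{inc}_i$ minus the number of $\op{dec}_i$ among $t_1,\dots,t_n$.
Call $t_n$ \emph{legal} if $c_1(n),c_2(n)\geq0$ and, in case $t_n$ is labeled $\op{zero}_i$, also $c_i(n)=0$.
Call $\pi$ legal if all its transitions are.
There is exactly one infinite legal path, the \emph{computation} of~$\M$, and the finite legal paths are its prefixes.
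The machine \emph{halts} if its computation visits~$q_h$.
It is \emph{bounded} if $c_1(n)+c_2(n)$ is bounded along its computation.

Halting is undecidable~\cite{Minsky67}, and it is well known that boundedness is therefore undecidable too.
Indeed, an unbounded machine does not halt, and one decides whether a bounded machine halts by simulating it until a configuration repeats.

\section{Undecidability of TCTL-emptiness}\label{sec:main}

Fix a two-counter machine~$\M$.
We encode it in a PTA~$\B$ with equality guards, which we then transform into a \PTAiu{}~$\A$.
Both have three clocks $x,y,z$ and one parameter~$a$.

\subsection{Encoding the machine}

For a clock~$u$, the letter $u$ denotes an edge with guard $u=1$, and the letter $u^+$ denotes an edge with guard $u=1+a$.
Both edges reset~$u$ and no other clock.
We call them \emph{ticks}.

The PTA~$\B$ is obtained from the graph of~$\M$ by replacing each transition with a chain of three ticks, through two fresh locations, as given in Table~\ref{tab:words}.
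Its initial location is~$q_0$, and it has no invariants.
A run \emph{follows} a path $t_1t_2\cdots$ of~$\M$ if its edges are those of the chains of $t_1,t_2,\dots$, in this order.
Every infinite run follows an infinite path of~$\M$.

\begin{table}[t]
\centering
\caption{The ticks of each operation, and their effect on the gaps between reset dates when $v(a)=\alpha$}
\label{tab:words}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|lll|cc}
Operation & \multicolumn{3}{c|}{Word} & $Y-X$ & $Z-Y$\\
\hline
$\op{skip}$   & $x$   & $y$   & $z$   & $0$       & $0$\\
$\op{inc}_1$  & $x$   & $y^+$ & $z^+$ & $+\alpha$ & $0$\\
$\op{dec}_1$  & $x^+$ & $y$   & $z$   & $-\alpha$ & $0$\\
$\op{inc}_2$  & $x$   & $y$   & $z^+$ & $0$       & $+\alpha$\\
$\op{dec}_2$  & $x^+$ & $y^+$ & $z$   & $0$       & $-\alpha$\\
\hline
$\op{zero}_1$ & $y$   & $x$   & $z$   & $0$       & $0$\\
$\op{zero}_2$ & $x$   & $z$   & $y$   & $0$       & $0$
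\end{tabular}
\end{table}

\begin{example}
Let $v(a)=0.1$.
The operations $\op{inc}_1$, $\op{zero}_2$, $\op{dec}_1$ give the following ticks and dates:
\[
\begin{array}{ccc|ccc|ccc}
x & y^+ & z^+ & x & z & y & x^+ & y & z\\
1 & 1.1 & 1.1 & 2 & 2.1 & 2.1 & 3.1 & 3.1 & 3.1
\end{array}
\]
Had the second operation been the illegal test $\op{zero}_1$, its word $y\,x\,z$ would have required the dates $2.1,\ 2,\ 2.1$, which no run can meet.
\end{example}

\begin{lemma}\label{lem:encoding}
Let $v(a)=\alpha>0$, and let $\pi$ be a finite or infinite path of~$\M$ from~$q_0$.
\begin{enumerate}
\item If some run of $v(\B)$ follows~$\pi$, then $\pi$ is legal and $c_1(n)+c_2(n)\leq 1+1/\alpha$ for all $n<|\pi|$.
\item If $\pi$ is legal and $c_1(n)+c_2(n)\leq 1/\alpha$ for all $n<|\pi|$, then some run of $v(\B)$ follows~$\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each word contains exactly one tick of each clock.
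Put $X_0=0$, and let $X_n-X_{n-1}$ be $1$ or $1+\alpha$ according to whether the word of~$t_n$ contains $x$ or~$x^+$.
Define $Y_n$ and~$Z_n$ likewise.
A clock measures the time since its last reset, so the guards say precisely that the ticks of $x,y,z$ in the $n$th word have dates $X_n,Y_n,Z_n$.
Hence \emph{some run follows~$\pi$ iff these dates, listed in the order of the ticks, are nondecreasing.}
Moreover, Table~\ref{tab:words} gives
\begin{equation}\label{eq:gaps}
Y_n-X_n=\alpha\,c_1(n),\qquad Z_n-Y_n=\alpha\,c_2(n).
\end{equation}

Consider the dates within the $n$th word, assuming that $t_1,\dots,t_{n-1}$ are legal.
If $t_n$ is not a zero test, they are in order iff $X_n\leq Y_n\leq Z_n$, that is, iff $c_1(n),c_2(n)\geq0$.
If $t_n$ is a zero test, the counters keep their nonnegative values, so $X_n\leq Y_n\leq Z_n$.
The word swaps two adjacent dates of this list.
It is thus in order iff these two are equal, that is, iff the tested counter is~0.
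By induction, every word is in order iff $\pi$ is legal.

Suppose now that $\pi$ is legal.
Then the $n$th word begins at date~$X_n$ and ends at date~$Z_n$.
The only remaining condition is $Z_n\leq X_{n+1}$ for all $n<|\pi|$, which by~\eqref{eq:gaps} reads
\[
\alpha\bigl(c_1(n)+c_2(n)\bigr)\leq X_{n+1}-X_n .
\]
The right-hand side is $1$ or $1+\alpha$, and both claims follow.
\end{proof}

\subsection{Transforming equalities into upper-bound invariants}

The \PTAiu{}~$\A$ is built from~$\B$ as follows (see Fig.~\ref{fig:tick}).
\begin{enumerate}
\item Label every location of~$\B$ with $\ok$.
\item Replace each tick~$e$, from $\ell$ to~$\ell'$ with guard $u=\theta$, by two edges $\ell\to m_e\to\ell'$.
The new location~$m_e$ is unlabeled and has invariant $u\leq\theta$.
The second edge resets~$u$.
\item Add edges $\ell_0\to\ell_1\to q_0$, where $\ell_0$ and~$\ell_1$ are new and labeled $\ok$.
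Location $\ell_0$ is initial, $\ell_1$ has invariant $x<a$, and the second edge resets all clocks.
\item Add an unlabeled location $\err$, with a self-loop and an incoming edge from every location labeled $\ok$.
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  loc/.style={draw,rounded corners,minimum size=16pt,inner sep=3pt},
  good/.style={loc,fill=yellow!60}]
\node at (-0.9,1.6) {(a)};
\node[good] (p) at (0,1.6) {$\ell$};
\node[good] (q) at (5,1.6) {$\ell'$};
\draw[->] (p) -- node[above] {$u=\theta$} node[below] {$u:=0$} (q);

\node at (-0.9,0) {(b)};
\node[good] (l) at (0,0) {$\ell$};
\node[loc]  (m) at (2.5,0) {$m_e$};
\node[draw,dotted,inner sep=2pt] at (2.5,0.58) {$u\leq\theta$};
\node[good] (r) at (5,0) {$\ell'$};
\node[loc]  (e) at (2.5,-1.1) {$\err$};
\draw[->] (l) -- (m);
\draw[->] (m) -- node[above] {$u:=0$} (r);
\draw[->] (l) -- (e);
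\draw[->] (r) -- (e);
\path[->] (e) edge[loop below] (e);
\end{tikzpicture}
\caption{(a) A tick of $\B$, with $\theta\in\{1,1+a\}$. (b) Its replacement in~$\A$. Shaded locations are labeled $\ok$.}
\label{fig:tick}
\end{figure}

\begin{lemma}\label{lem:transformation}
For every valuation~$v$, we have $v(\A)\models\EG\,\AFz\,\ok$ iff $v(a)>0$ and $v(\B)$ has an infinite run.
\end{lemma}

\begin{proof}
Every location of~$\A$ has an edge to a location with no invariant, so all maximal runs are infinite.

The formula $\AFz\,\ok$ holds in every location labeled $\ok$, and fails in $\err$.
In a state $(m_e,w)$, with invariant $u\leq\theta$, it holds iff $w(u)=v(\theta)$.
Indeed, in case of equality no time can pass, and the only edge leads to a location labeled $\ok$.
Otherwise, some maximal run begins with a positive delay in~$m_e$.

The witnesses are therefore the infinite runs that avoid $\err$ and enter a location~$m_e$ only when the guard of~$e$ holds.
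Such a run passes through~$\ell_1$, which forces $v(a)>0$, and arrives in~$q_0$ with all clocks at~0.
It spends no time in any~$m_e$, so merging the two edges at each~$m_e$ turns the rest of it into an infinite run of $v(\B)$.

Conversely, let $v(a)>0$ and take an infinite run of $v(\B)$.
Go from $\ell_0$ to~$q_0$ without delay, and then copy this run, crossing each~$m_e$ without delay.
The result is a witness.
\end{proof}

\subsection{Undecidability for bounded and unbounded parameters}

\begin{theorem}[{\cite[Theorem~4]{ALR19}}]\label{thm:main}
$\EG\AFz$-emptiness is undecidable for \PTAius{} with three clocks and one rational parameter.
This holds both when the parameter is confined to $[0,1]$ and when it is unbounded.
\end{theorem}

\begin{proof}
Suppose that $\M$ is bounded, and choose an integer $K\geq1$ with $c_1(n)+c_2(n)\leq K$ along its computation.
Take $v(a)=1/K\in[0,1]$.
By Lemma~\ref{lem:encoding}, $v(\B)$ has an infinite run.
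By Lemma~\ref{lem:transformation}, $v(\A)\models\EG\,\AFz\,\ok$.

Conversely, suppose that $v(\A)\models\EG\,\AFz\,\ok$ for some valuation~$v$.
By Lemma~\ref{lem:transformation}, $v(a)>0$ and some run of $v(\B)$ follows an infinite path of~$\M$.
By Lemma~\ref{lem:encoding}, this path is the computation of~$\M$, and $c_1(n)+c_2(n)\leq1+1/v(a)$ along it.

For either parameter domain, the set of valuations satisfying the formula is thus empty iff $\M$ is unbounded.
Since $\A$ is computable from~$\M$, the theorem follows from Section~\ref{sec:machines}.
\end{proof}

\begin{remark}\label{rem:semantics}
The proof also applies if path quantifiers range only over time-divergent runs.
Witnesses diverge because $X_n\geq n$, and any finite run can be extended to a divergent one through $\err$.
If the temporal operators are read strictly, so that they ignore the current state, the same proof applies to the formula $\EG(\ok\lor\AFz\,\ok)$.
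TCTL-emptiness is therefore undecidable under that reading too.
\end{remark}

\section{Reachability}\label{sec:reach}

For completeness, we prove the remaining theorems of~\cite{ALR19}.

\subsection{Arbitrary invariants}

The first one is derived in~\cite{ALR19} from~\cite{AHV93}, by moving guards into intermediate locations.
The same device applied to~$\B$ gives a self-contained proof.

\begin{theorem}[{\cite[Theorem~1]{ALR19}}]
\EF-emptiness is undecidable for \PTAis{}.
\end{theorem}

\begin{proof}
In~$\A$, replace each invariant $u\leq\theta$ by $u=\theta$.
Crossing $m_e$ is now the same as taking the tick~$e$.
So $q_h$ is reachable under~$v$ iff $v(a)>0$ and $q_h$ is reachable in $v(\B)$.
By Lemma~\ref{lem:encoding} for finite paths, this happens for some~$v$ iff $\M$ halts.
\end{proof}

\subsection{Upper-bound invariants}

Here we use the observation of~\cite{ALR19} that runs without delays suffice.

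\begin{theorem}[{\cite[Theorems~2 and~3]{ALR19}}]
For \PTAius{} with parameters ranging over $\mathbb{Q}_{\geq0}$, \EF-emptiness is in NLOGSPACE, and \EF-synthesis can be performed in exponential time.
\end{theorem}

\begin{proof}
Let $C_\ell$ be the condition on parameters obtained by setting all clocks to~0 in the invariant of~$\ell$.
Then the target~$\ell_f$ is reachable under~$v$ iff the graph has a path from $\ell_0$ to~$\ell_f$ such that $v$ satisfies $C_\ell$ for every location~$\ell$ on it.
This is necessary because clocks are nonnegative and invariants are upper bounds.
It is sufficient because the path can be taken without delay.

The set to synthesize is therefore defined by $\bigvee_S\bigwedge_{\ell\in S}C_\ell$, where $S$ ranges over the sets of locations that contain a path from $\ell_0$ to~$\ell_f$.
Enumerating these sets takes exponential time.

For emptiness, note that the inequalities that mention a parameter all hold once the parameters are large enough.
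So some valuation reaches~$\ell_f$ iff some path from $\ell_0$ to~$\ell_f$ avoids every location~$\ell$ for which $C_\ell$ contains a false inequality without parameters.
This is directed graph reachability.
It lies in NLOGSPACE, which is closed under complement~\cite{Immerman88,Szelepcsenyi88}.
\end{proof}

The proofs in~\cite{ALR19} try only the parameter values 0 and~1.
This does not suffice when constants may be negative, as the invariant $x\leq p-2$ shows.
Keeping the conditions~$C_\ell$ symbolic covers that case too.

\section{Conclusion}\label{sec:conclusion}

We reproved that $\EG\AFz$-emptiness is undecidable for \PTAius{} with three clocks and one bounded rational parameter.
The proof rests on two facts.
A sequence of ticks is executable exactly when its forced dates are nondecreasing, and this is enough to run a two-counter machine.
The operator $\AFz$ recognizes when an upper bound has been reached, and this is enough to enforce the ticks.

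\paragraph*{Future work}
Lemma~\ref{lem:transformation} adds no clock and does not depend on the words of Table~\ref{tab:words}.
An encoding of bounded machines by ticks of only two clocks, possibly with more parameters, would thus transfer to \PTAius{} in the same way.
In view of~\cite{TW26}, it is natural to ask whether one exists for bounded rational parameters.

\begin{thebibliography}{99}

\bibitem{AAK17}
P.~A. Abdulla, M.~F. Atig, and S.~Krishna,
``Communicating timed processes with perfect timed channels,''
arXiv:1708.05063, 2017.

\bibitem{ACD93}
R.~Alur, C.~Courcoubetis, and D.~L. Dill,
``Model-checking in dense real-time,''
\emph{Information and Computation}, vol.~104, no.~1, pp.~2--34, 1993.

\bibitem{AD94}
R.~Alur and D.~L. Dill,
``A theory of timed automata,''
\emph{Theoretical Computer Science}, vol.~126, no.~2, pp.~183--235, 1994.

\bibitem{AHV93}
R.~Alur, T.~A. Henzinger, and M.~Y. Vardi,
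``Parametric real-time reasoning,''
in \emph{STOC}, 1993, pp.~592--601.

\bibitem{ALM20}
\'E.~Andr\'e, D.~Lime, and N.~Markey,
``Language preservation problems in parametric timed automata,''
\emph{Logical Methods in Computer Science}, vol.~16, no.~1, 2020. arXiv:1807.07091.

\bibitem{ALR18}
\'E.~Andr\'e, D.~Lime, and M.~Ramparison,
``TCTL model checking lower/upper-bound parametric timed automata without invariants,''
in \emph{FORMATS}, 2018.

\bibitem{ALR19}
\'E.~Andr\'e, D.~Lime, and M.~Ramparison,
``On the expressive power of invariants in parametric timed automata,''
in \emph{ICECCS}, 2019. arXiv:1908.06633.

\bibitem{ALRoux16}
\'E.~Andr\'e, D.~Lime, and O.~H. Roux,
``Decision problems for parametric timed automata,''
in \emph{ICFEM}, 2016.
Extended in ``Reachability and liveness in parametric timed automata,''
\emph{Logical Methods in Computer Science}, vol.~18, no.~1, pp.~31:1--31:41, 2022. arXiv:2004.09171.

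\bibitem{BBLS15}
N.~Bene\v{s}, P.~Bezd\v{e}k, K.~G. Larsen, and J.~Srba,
``Language emptiness of continuous-time parametric timed automata,''
in \emph{ICALP}, 2015. arXiv:1504.07838.

\bibitem{HRSV02}
T.~Hune, J.~Romijn, M.~Stoelinga, and F.~W. Vaandrager,
``Linear parametric model checking of timed automata,''
\emph{Journal of Logic and Algebraic Programming}, vol.~52--53, pp.~183--220, 2002.

\bibitem{Immerman88}
N.~Immerman,
``Nondeterministic space is closed under complementation,''
\emph{SIAM Journal on Computing}, vol.~17, no.~5, pp.~935--938, 1988.

\bibitem{Miller00}
J.~S. Miller,
``Decidability and complexity results for timed automata and semi-linear hybrid automata,''
in \emph{HSCC}, 2000.

\bibitem{Minsky67}
M.~L. Minsky,
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Szelepcsenyi88}
R.~Szelepcs\'enyi,
``The method of forced enumeration for nondeterministic automata,''
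\emph{Acta Informatica}, vol.~26, no.~3, pp.~279--284, 1988.

\bibitem{TW26}
H.~Tan and X.~Wang,
``Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters,''
arXiv:2612.39773, 2026.

\end{thebibliography}

\end{document}
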